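\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{url}
\usepackage{bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\st}{\quad\text{s.t.}\quad}
\newcommand{\norm}[1]{\lVert {#1} \rVert}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\DTIME}{\textsf{DTIME}}
\renewcommand{\P}{\textsf{P}}
\newcommand{\A}{\bm{A}}
\newcommand{\D}{\bm{D}}
\newcommand{\E}{\bm{E}}
\newcommand{\M}{\bm{M}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\g}{\bm{g}}
\newcommand{\w}{\bm{w}}
\newcommand{\e}{\bm{e}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vv}{\bm{v}}
\newcommand{\one}{\bm{1}}

\begin{document}
\title{Elementary Proofs of the Intractability of\\
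Exact and Approximate Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dictionary learning asks for a matrix over which given training signals have representations with as few nonzero coefficients as possible. Tillmann proved that this problem is strongly \NP-hard, already for square dictionaries. He also proved that, for signals of dimension~$m$, it cannot be approximated efficiently within a factor of $2^{\log^{1-\varepsilon}m}$ unless \NP\ has deterministic quasi-polynomial-time algorithms. Both results are inherited from earlier work on matrix sparsification, and the second ultimately rests on probabilistically checkable proofs. In this note, we give short direct proofs of both. The only hardness result we use is the \NP-completeness of exact cover by 3-sets; the rest is elementary linear algebra and counting. The same argument shows that approximation within any constant factor is \NP-hard.
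\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{parse} signal models describe a vector $\y$ as a combination $\D\x$ of few columns of a dictionary~$\D$. When $\D$ is given, minimizing the number $\norm{\x}_0$ of nonzero coefficients is the sparse recovery problem of compressed sensing, which is hard both to solve \cite{GJ79,N95} and to approximate \cite{AK98}. In \emph{dictionary learning} (DL), the dictionary is itself a variable and is fitted to a collection of training signals; see, e.g., \cite{AEB06,GS10}. Hardness of sparse recovery does not by itself settle the complexity of DL, because a reduction can no longer prescribe~$\D$.

Tillmann \cite[Theorems~2 and~4]{T15} showed that DL is strongly \NP-hard and hard to approximate within almost polynomial factors. (A least-squares variant is treated in \cite{RTL15}.) He observed that learning a square dictionary is the same as \emph{matrix sparsification} (MS), so the work is done by earlier results on that problem. For exact solution, this is McCormick's reduction from max cut \cite{McC83}; see also \cite{CP84}. For approximation, it is a long chain. Arora, Babai, Stern and Sweedyk \cite{ABSS97} start from probabilistically checkable proofs (PCPs), in the form of two-prover proof systems, and pass through label cover to minimizing the number of violated equations in a linear system. Gottlieb and Neylon \cite{GN10} reduce that problem to MS by means of ``unsparsifiable'' matrices. Both arguments must then be revisited to obtain the exponent stated in \cite{T15}.

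More recently, Bhattiprolu, Guruswami, Lee and Ren \cite{BGLR25} proved non-approximability of sparse vector problems without PCPs. Over the reals, however, their reduction is randomized and its analysis uses Littlewood--Offord theory. It therefore needs a stronger complexity assumption than the one in \cite{T15}.

In this note, we prove both DL theorems, under their original assumptions, directly from exact cover by 3-sets. For \NP-hardness, it suffices to border the incidence matrix of the set system by an identity matrix and one extra row; see Section~\ref{sect:exact}. For non-approximability, a small linear system creates a gap of $3/2$, and a single operation on subspaces both enlarges this gap and transfers it to DL; see Section~\ref{sect:approx}. The two proofs are independent of each other. The ideas they borrow are credited in Remarks~\ref{rem:credit1} and~\ref{rem:credit2}.

\begin{rem}
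A problem is \emph{strongly} \NP-hard if it stays \NP-hard when all input numbers are integers bounded by a polynomial in the input length \cite{GJ79}. By approximation within a factor~$\rho$, we only require a deterministic algorithm to output a number between the optimal value and $\rho$ times that value. Our results thus also cover algorithms that output a feasible solution. Logarithms are to base~$2$.
\end{rem}

\section{The Complexity of Dictionary Learning}
Given training signals as the columns of $\Y\in\Q^{m\times p}$ and a number $n$ of atoms, the DL problem is
\begin{equation}\label{prob:DL}
  \min_{\D\in\R^{m\times n},\,\X\in\R^{n\times p}} \norm{\X}_0 \st \D\X=\Y.
\end{equation}
Here $\norm{\cdot}_0$ is the number of nonzero entries of a vector or matrix, which we call its \emph{weight}. For a subspace $V$, let $b(V)$ be the least total weight of a basis of~$V$.

All our instances have $n=m=\operatorname{rank}(\Y)$. Then $\D\X=\Y$ forces $\D$ to be invertible, so the feasible matrices $\X$ are exactly those whose rows form a basis of the row space $V$ of~$\Y$. Hence \emph{the optimal value of \eqref{prob:DL} is $b(V)$}. This is the link between DL and MS noted in \cite{T15}.

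Both reductions start from the \NP-complete problem \emph{exact cover by 3-sets} (X3C) \cite[problem SP2]{GJ79}: given $r$ distinct three-element subsets (``triples'') of a set of $3q$ elements, decide whether $q$ of them cover all elements. Let $\A\in\{0,1\}^{3q\times r}$ have the incidence vectors of the triples as its columns. We write $\one$ for an all-ones vector and $\e_j$ for the $j$-th unit vector. An exact cover is then the same as a solution $\x\in\{0,1\}^r$ of $\A\x=\one$. We assume $r\geq q\geq4$, since all other instances can be decided in polynomial time.

\subsection{\NP-Hardness}\label{sect:exact}
We construct a space in which an exact cover supplies the last vector of a sparsest basis.

\begin{thm}\label{thm:exact}
Problem \eqref{prob:DL} is strongly \NP-hard, even if $n=m$ and all entries of $\Y$ are $0$ or~$1$.
\end{thm}
\begin{IEEEproof}
Given an X3C instance, set $n=m=r+1$, $p=r+3q$ and
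\[
  \Y=\begin{pmatrix}\bm{I}_r&\A^\top\\ \bm{0}^\top&\one^\top\end{pmatrix}.
\]
The rows of $\Y$ are independent, and their span $V$ consists of the vectors
\[
  \vv(\x,\tau)=(\x,\ \A\x-\tau\one),\qquad \x\in\R^r,\ \tau\in\R.
\]
We show that $b(V)\leq4r+q$ if and only if there is an exact cover. As $\Y$ is binary, this proves the theorem.

If $\x$ is an exact cover, then $\vv(\e_1,0),\dots,\vv(\e_r,0)$ and $\vv(\x,1)=(\x,\bm{0})$ form a basis of total weight $4r+q$.

For the converse we need two facts. Write $s=\norm{\x}_0$.

\emph{(i) If $\tau\neq0$, then $\vv(\x,\tau)$ has weight at least~$q$, with equality only if an exact cover exists.} Suppose the $s$ triples in the support of $\x$ leave $u$ elements uncovered, so that $3s+u\geq3q$. At each uncovered element, $\A\x-\tau\one$ has the entry $-\tau$. The weight is therefore at least $s+u\geq q+2u/3$. If it equals~$q$, then $u=0$ and $s=q$, which gives an exact cover.

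\emph{(ii) If $\x\neq\bm{0}$, then $\vv(\x,0)$ has weight at least~$4$.} This weight is $s+\norm{\A\x}_0$, so the cases $s=1$ and $s\geq4$ are immediate. If $s=2$, each of the two triples has an element outside the other, so $\norm{\A\x}_0\geq2$. If $s=3$, we need $\A\x\neq\bm{0}$. Otherwise $3\sum_jx_j=\one^\top\A\x=0$, so three columns of $\A$ would be affinely dependent. But no three distinct vertices of a cube are collinear.

Every basis of $V$ contains a vector with $\tau\neq0$. Its other $r$ vectors have weight at least $4$ each, by (i), (ii) and $q\geq4$. If the total weight is at most $4r+q$, the first vector thus has weight at most~$q$, and (i) yields an exact cover.
\end{IEEEproof}

\begin{rem}\label{rem:credit1}
The count in (i) is a variant of the classical hardness proof for sparse recovery, cf.\ \cite[problem MP5]{GJ79} and \cite{N95}. Letting one basis vector carry the combinatorial problem is also the plan of the max cut reduction in \cite{McC83}. What keeps the present proof short is (ii): the first $r$ rows of $\Y$ are already sparsest nonzero vectors of~$V$. So no columns need to be repeated as penalties, and no exchange argument for optimal bases is required.
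\end{rem}

\subsection{Non-Approximability}\label{sect:approx}
The first assertion below is \cite[Theorem~4]{T15}, together with its version for $p$ from \cite[Remark~5]{T15}. The second is listed as open in the concluding remarks of \cite{T15} and comes at no extra cost.

\begin{thm}\label{thm:approx}
Let $\varepsilon>0$. Unless \NP\ is contained in \DTIME$(N^{\mathrm{poly}(\log N)})$, no polynomial-time algorithm approximates \eqref{prob:DL} within a factor of $2^{\log^{1-\varepsilon}m}$, or of $2^{\log^{1-\varepsilon}p}$. Unless \P$=$\NP, none approximates it within any constant factor. Both assertions hold even if $n=m$.
\end{thm}

For the proof, we associate with a subspace $U$ the number
\[
  d(U)=\min\{\norm{\z}_0:\ \z\in U,\ \one^\top\z\neq0\},
\]
where $\min\emptyset=\infty$. Subspaces are always represented by rational bases. We will twice use the following standard family of small integer vectors.

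\begin{lem}\label{lem:vand}
Given $r\geq1$, one can compute in time polynomial in $r$ a number $P$ with $4r\leq P\leq8r$ and vectors $\g_1,\dots,\g_P\in\{0,\dots,P-1\}^r$ with the following property: every nonzero $\x\in\R^r$ satisfies $\g_t^\top\x\neq0$ for at least $3P/4$ indices~$t$.
\end{lem}
\begin{IEEEproof}
Take a prime $P$ in this range (Bertrand's postulate), and let $\g_t$ be $(1,t,\dots,t^{r-1})^\top$ reduced modulo~$P$. The determinant of any $r$ of these vectors is nonzero modulo $P$ by Vandermonde's formula, and hence nonzero. So fewer than $r\leq P/4$ of them are orthogonal to~$\x$.
\end{IEEEproof}

The next lemma takes the place of the PCP machinery. For each pair $(s,t)$, we set up a table that is meant to hold a single~$1$, in position $(\g_s^\top\x,\g_t^\top\x)$. Linear equations ensure that most tables need a second nonzero entry unless $\x$ is binary.

\begin{lem}\label{lem:gap}
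Given an X3C instance, let $P$ be as in Lemma~\ref{lem:vand} and let $N=r^2P^4$. One can compute in polynomial time a subspace $U\subseteq\R^N$ such that $d(U)\leq P^2$ if an exact cover exists, and $d(U)\geq\frac32P^2$ otherwise.
\end{lem}
\begin{IEEEproof}
View $\z\in\R^N$ as $P^2$ tables $z_{st}$, $1\leq s,t\leq P$, with entries $z_{st}(\alpha,\beta)$ for $\alpha,\beta\in\{0,\dots,rP-1\}$. Let $U$ consist of those $\z$ for which there are $\tau\in\R$, $\x\in\R^r$ and $\Z\in\R^{r\times r}$ such that
\begin{equation}\label{eq:cover}
  \A\x=\tau\one,\qquad Z_{jj}=x_j\quad(1\leq j\leq r),
\end{equation}
and, for all $s$ and $t$,
\begin{equation}\label{eq:moments}
  \sum_{\alpha,\beta}z_{st}(\alpha,\beta)
  \begin{pmatrix}1&\beta\\ \alpha&\alpha\beta\end{pmatrix}
  =\begin{pmatrix}\tau&\g_t^\top\x\\ \g_s^\top\x&\g_s^\top\Z\g_t\end{pmatrix}.
\end{equation}
These are homogeneous linear equations in $(\z,\tau,\x,\Z)$ with integer coefficients. Hence $U$ is a subspace, and Gaussian elimination finds a basis of it in polynomial time.

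Let $\x$ be an exact cover. Take $\tau=1$ and $\Z=\x\x^\top$, and let $z_{st}$ have a $1$ in position $(\g_s^\top\x,\g_t^\top\x)$ and zeros elsewhere. Then \eqref{eq:cover} and \eqref{eq:moments} hold, so $d(U)\leq P^2$.

Now suppose there is no exact cover, and let $\z\in U$ with $\one^\top\z\neq0$. By \eqref{eq:moments}, every table sums to~$\tau$. Thus $\tau\neq0$, every table is nonzero, and we may scale so that $\tau=1$. Since $\A\x=\one$, some $x_j$ lies outside $\{0,1\}$. The matrix
\[
  \E=\Z-\x\x^\top
\]
is then nonzero, because $E_{jj}=x_j-x_j^2$.

If $z_{st}$ has just one nonzero entry, in position $(\alpha,\beta)$, then that entry is~$1$, and \eqref{eq:moments} gives
\[
  \g_s^\top\Z\g_t=\alpha\beta=(\g_s^\top\x)(\g_t^\top\x),
  \quad\text{i.e.,}\quad \g_s^\top\E\g_t=0.
\]
However, Lemma~\ref{lem:vand}, applied to a nonzero row of~$\E$, shows that $\E\g_t\neq\bm{0}$ for at least $3P/4$ indices~$t$. For each such~$t$, it also shows that $\g_s^\top\E\g_t\neq0$ for at least $3P/4$ indices~$s$. So at least $\frac9{16}P^2$ tables have a second nonzero entry, and $\norm{\z}_0\geq\frac{25}{16}P^2\geq\frac32P^2$.
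\end{IEEEproof}

It remains to enlarge the gap and to pass from $d$ to~$b$. For subspaces $C\subseteq\R^K$ and $U\subseteq\R^L$ with $d(U)<\infty$, define
\[
  C\circ U=\{\M\in\R^{K\times L}:\ \text{all rows lie in }U,\ \M\one\in C\},
\]
regarded as a subspace of $\R^{KL}$.

A basis of this space is easy to write down. Call a basis $\y,\w_1,\dots,\w_h$ of $U$ \emph{normalized} if $\one^\top\y=1$ and $\one^\top\w_j=0$ for all~$j$. Every $\y\in U$ with $\one^\top\y=1$ extends to such a basis. The map $\M\mapsto\M\one$ sends $C\circ U$ onto~$C$, since it takes $\vc\y^\top$ to~$\vc$. Its kernel consists of the matrices whose rows lie in the span of the~$\w_j$. Hence, for any basis $\vc_1,\dots,\vc_k$ of~$C$, the matrices
\begin{equation}\label{eq:basis}
  \vc_i\y^\top\ \ (i\leq k),\qquad \e_t\w_j^\top\ \ (t\leq K,\ j\leq h)
\end{equation}
form a basis of $C\circ U$. It is normalized if the basis of $C$ is.

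\begin{lem}\label{lem:comp}
We have $d(C\circ U)=d(C)\,d(U)$ and
\[
  b(C)\,d(U)\ \leq\ b(C\circ U)\ \leq\ b(C)\,d(U)+KL^2.
\]
\end{lem}
\begin{IEEEproof}
In a matrix $\M\in C\circ U$, every row with nonzero sum has weight at least $d(U)$. Therefore
\[
  \norm{\M}_0\geq\norm{\M\one}_0\,d(U).
\]
This gives $d(C\circ U)\geq d(C)\,d(U)$, because $\M$ and $\M\one$ have the same entry sum. It also gives $b(C\circ U)\geq b(C)\,d(U)$, because the vectors $\M\one$ span $C$ when $\M$ runs through a basis of $C\circ U$.

For the upper bounds, choose $\y\in U$ with $\one^\top\y=1$ and $\norm{\y}_0=d(U)$. For $\vc\in C$, the matrix $\vc\y^\top$ has weight $\norm{\vc}_0\,d(U)$ and the same entry sum as~$\vc$, so $d(C\circ U)\leq d(C)\,d(U)$. Finally, use a sparsest basis of $C$ in \eqref{eq:basis}. The matrices $\vc_i\y^\top$ have total weight $b(C)\,d(U)$, and there are fewer than $KL$ others, each of weight at most~$L$.
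\end{IEEEproof}

The three lemmas now combine as follows.
\begin{IEEEproof}[Proof of Theorem~\ref{thm:approx}]
Given an X3C instance, compute $U\subseteq\R^N$ as in Lemma~\ref{lem:gap}. If all its basis vectors have sum zero, then $d(U)=\infty$, and we report that there is no exact cover. Otherwise, normalize the basis. For an integer $\ell\geq1$ to be chosen below, put
\[
  U_1=U,\qquad U_{j+1}=U_j\circ U,\qquad L=N^\ell.
\]
Then $U_\ell\subseteq\R^L$, and $d(U_\ell)=d(U)^\ell$ by Lemma~\ref{lem:comp}.

Next, apply Lemma~\ref{lem:vand} with $k=L^2$ in place of~$r$. Use the resulting $K\leq8k$ vectors as the columns of a $k\times K$ matrix, and let $C\subseteq\R^K$ be its row space. Every nontrivial combination of the rows has weight between $3K/4$ and~$K$. Hence $\dim C=k$ and $\frac34kK\leq b(C)\leq kK$. Since $KL^2=kK$, Lemma~\ref{lem:comp} shows that $V=C\circ U_\ell$ satisfies
\begin{equation}\label{eq:sandwich}
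  \tfrac34\,kK\,d(U)^\ell\ \leq\ b(V)\ \leq\ 2\,kK\,d(U)^\ell.
\end{equation}

Let the rows of $\Y$ be the basis of $V$ obtained by repeated use of \eqref{eq:basis}, and set $n=m=\dim V$. Then
\[
  m\leq p=KL\leq8L^3\leq N^{4\ell}.
\]
Each nonzero entry of $\Y$ is a product of at most $\ell$ entries of the basis of $U$ and at most one integer below~$K$. So $\Y$ can be written down in time $N^{O(\ell)}$.

Put $T=2kKP^{2\ell}$ and $\gamma=\frac38(\frac32)^\ell$. By \eqref{eq:sandwich} and Lemma~\ref{lem:gap}, the optimal value of \eqref{prob:DL} is at most $T$ if an exact cover exists, and at least $\gamma T$ otherwise. Any approximation within a factor smaller than $\gamma$ therefore decides the X3C instance: a cover exists exactly if the returned value is below~$\gamma T$.

A constant $\ell$ makes $\gamma$ larger than any prescribed constant, and the reduction then takes polynomial time. This proves the second assertion.

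For the first, we may decrease $\varepsilon$ and assume that $\varepsilon=1/a$ for an integer $a\geq2$. Choose $\ell=\lceil\log N\rceil^{a}$. Then $\log p\leq4\ell\log N\leq4\ell^{1+\varepsilon}$, and so
\[
  \log^{1-\varepsilon}m\ \leq\ \log^{1-\varepsilon}p\ \leq\ 4\ell^{1-\varepsilon^2}\ <\ \log\gamma
\]
whenever $r$ exceeds a constant depending on~$\varepsilon$. Smaller instances are decided by enumeration. A polynomial-time algorithm achieving either of the stated factors would thus decide X3C deterministically in time $N^{O(\ell)}=2^{O(\log^{a+1}r)}$. As X3C is \NP-complete, every problem in \NP\ would then have a quasi-polynomial-time algorithm.
\end{IEEEproof}

\begin{rem}\label{rem:credit2}
The closest precedent for Lemma~\ref{lem:gap} is \cite{BGLR25}, which builds on Austrin and Khot \cite{AK14}. We follow its strategy of replacing $\x\x^\top$ by a matrix variable, exposing false solutions with the tensor square of a code, and amplifying the gap by products. Indicator tables of values, tied together by linear constraints on their moments, appear over finite fields in OpenAI's reduction for the closest vector problem \cite[Chapter~7]{O26} and in \cite{HS26b}. Vandermonde matrices reduced modulo a prime are classical; see \cite{HS26a} for a recent use in hardness proofs. Lemma~\ref{lem:gap} combines these devices over the reals, where they take the place of the random gadget of \cite{BGLR25}. Our task is easier than the one solved there, since $d(U)$ ignores vectors of sum zero.

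The operation $\circ$ is also known in substance. Composing an instance with itself is the amplification used in \cite{ABSS97}, and the last step $C\circ U_\ell$ is a variant of the construction in \cite[Section~3.3]{GN10}. Lemma~\ref{lem:comp} derives both from one inequality.
\end{rem}

\begin{rem}
The extensions noted in \cite[Remarks~3, 5 and~6]{T15} hold for our instances, for the same reasons as there. Replacing $(\D,\X)$ by $(\lambda\D,\lambda^{-1}\X)$ with small $\lambda>0$ meets any positive upper bound on the column norms or the Frobenius norm of~$\D$, and leaves $\norm{\X}_0$ unchanged. Likewise, the minimum of $\norm{\bm{\Omega}\Y}_0$ over invertible analysis dictionaries $\bm{\Omega}$ equals $b(V)$. Theorems~\ref{thm:exact} and~\ref{thm:approx} therefore apply to these variants.
\end{rem}

\section{Concluding Remarks}
We have derived the hardness of exact and approximate dictionary learning from a single classical \NP-complete problem, by deterministic reductions that use no PCPs. Since $d(U_\ell)$ is the least weight of a solution of the linear system $\z\in U_\ell$, $\one^\top\z=1$, the same argument reproves the almost polynomial non-approximability of noiseless sparse recovery \cite{AK98}. The sensor permutation problem, a separate topic of \cite{T15}, has not been treated here.

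Our aim was a short proof, and we have not tried to optimize the factor in Theorem~\ref{thm:approx}. Each composition multiplies the gap by a constant and the dimension by a polynomial. The method therefore does not reach polynomial factors, which are now known to be \NP-hard for related problems on codes and lattices \cite{O26,HS26b}.

\end{document}
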